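# Limits of Functional Acceleration for Softmax Policy Mirror Descent with a Gradient Inner Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Chelu and Precup (2024) accelerate exact Policy Mirror Descent (PMD) from the rate $\gamma^T$ to $\gamma^{2T}$. They also propose a practical momentum variant, in which $k$ gradient steps on softmax logits replace each proximal step. We determine how much of the guarantee can survive this inner loop. We assume an exact critic, a uniform start distribution, bounded initial logits, a small constant learning rate, and large, geometrically growing proximal step sizes. Fix the discount $\gamma$ and the number of actions $A\ge3$. With $N\gtrsim\log\log T$ states and $\operatorname{polylog}T\le kN\le T$, the worst-case error of PMD after $T$ policy evaluations is

$$\Theta\!\left(\Big(\frac{\log (kN)}{\log T}\Big)^{\chi}\right),\qquad \chi=\frac{\log(1/\gamma)}{\log(A-1)}.$$

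The lower bound also holds for functional momentum with weights in $[0,1]$, and with exponent $2\chi$ for lookahead and extragradient. It uses a tuned, nearly uniform initial policy, and requires step sizes and weights that are continuous in the iterates. In this regime, more inner steps make the worst case worse. The effect already appears on a fixed three-state MDP with uniform initialization, which takes $\Omega(k^{A-2})$ evaluations. The case $k=1$ gives matching upper and lower bounds for softmax policy gradient.

## 1 Introduction

PMD alternates between evaluating a policy and taking a regularized improvement step. If the step is exact and the step size is large enough, the error contracts by $\gamma$ per iteration, as in Policy Iteration (PI) (Johnson et al., 2023). Chelu and Precup (2024) obtain the factor $\gamma^2$ through lookahead or an extragradient step. From the latter they derive a momentum update that needs one evaluation per iteration.

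**Motivation.** Their implemented algorithms do not take exact steps. They keep softmax logits and apply $k$ gradient steps to a surrogate loss. In their experiments, a larger $k$ brings the dynamics closer to PI and makes momentum more useful, and they leave guarantees for parametric policies open. It is natural to hope that a long inner loop recovers a linear rate, or at least that it never increases the number of evaluations by much.

**In this work** we show that both hopes fail in the large-step regime, and we find the rate that holds instead. With three or more actions, undoing $m$ gradient steps can take $m^{A-1}$ further steps, and up to lower-order factors it never takes more. In the worst case, each Bellman backup therefore raises the elapsed time to the power $A-1$. A run of $T$ iterations makes the progress of about $\log_{A-1}(\log T/\log (kN))$ backups.

**Contributions.** Under the assumptions of Secs. 3 and 4:

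- We give a three-state MDP on which the momentum algorithm needs $\Omega(k^{A-2})$ iterations. This includes its original adaptive step-size rule, when the tolerance of that rule is at most a small multiple of $1/\log k$ (Prop. 4.1).
- We prove an upper bound for approximate PMD on every MDP. With two actions, the iteration count does not depend on $k$ (Thm. 4.2).
- For $A\ge3$ we prove a matching lower bound. Momentum does not improve it, and lookahead can at most square it (Thm. 4.3).

**Outline.** Sec. 2 reviews earlier work and Sec. 3 defines the algorithms. Sec. 4 states the results, and Sec. 5 explains their mechanism. All proofs are in Appendix B.

## 2 Related Work

**Exact PMD.** Xiao (2022) proves linear convergence with geometric step sizes. Johnson et al. (2023) obtain the rate $\gamma^T$ and show that it is optimal for PMD. Protopapas and Barakat (2024) obtain $\gamma^{hT}$ with lookahead of depth $h$. These results assume that the proximal problem is solved exactly.

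**Approximate PMD.** The gradient inner loop comes from Tomar et al. (2022). Vaswani et al. (2022) prove policy improvement for such schemes. The rates of Alfano et al. (2023) and Asad et al. (2024) contain a term for the error of the inner problem. We analyze the inner iterates themselves.

**Softmax policy gradient** is the case $k=1$. Agarwal et al. (2021) prove asymptotic convergence, using the conservation of the sum of the logits, on which we also rely. Mei et al. (2020) prove an $O(1/T)$ rate, with a constant that depends on how small the probability of an optimal action becomes.

The closest work is Li et al. (2021). For $\gamma$ near one, they prove a lower bound of $N^{2^{\Omega(1/(1-\gamma))}}$ iterations, using a three-action chain in which the delay is repeatedly raised to the power $3/2$. We borrow the idea of compounding delays along a chain, and the use of auxiliary states to adjust visitation weights. What is new here is the power $A-1$, the proof that this power is optimal, and the treatment of inner loops, momentum and lookahead at any fixed discount. We know of no earlier matching bounds of this kind, even for $k=1$.

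**Limitations & Future Work.** Our examples rely on ties between actions, so they do not contradict experiments on typical MDPs. The main lower bound tunes initial logits of size at most $1/\log T$, whereas Li et al. start exactly at the uniform policy. We prove upper bounds only for plain PMD, and we do not know whether lookahead attains the exponent $2\chi$. Adaptive inner learning rates are not covered.

## 3 Background & Preliminaries

**RL.** An MDP has $N$ states, $A$ actions, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The start distribution is uniform. We write $V_t$, $Q_t$ and $d_t$ for the values, action values and normalized discounted visitation distribution of the policy $\pi_t$. Thus $1/(HN)\le d_t(s)\le1$. The Bellman optimality operator is $\mathcal T$, with fixed point $V^*$.

**Approximate PMD.** Let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ and $\pi_t=\pi_{\theta_t}$. Iteration $t=0,1,\dots$ starts at $\theta_t$ and obtains $\theta_{t+1}$ by $k$ gradient steps, with learning rate $\beta$, on

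$$\ell_t(\theta)=\sum_s d_t(s)\Big[-\langle G_t(s),\pi_\theta(s)\rangle+\frac{\mathrm{KL}(\pi_\theta(s)\,\|\,\pi_t(s))}{\eta_t(s)}\Big].\tag{1}$$

We allow $\eta_t(s)=\infty$.

**Functional acceleration.** The variants of Chelu and Precup (2024) differ in the critic $G_t$.

- **PMD** uses $G_t=Q_t$.
- **PMD(+mom)** uses $G_t(s)=Q_t(s)+\omega_t(s)(Q_t(s)-Q_{t-1}(s))$, with $Q_{-1}=Q_0$.
- **PMD(+loo)** and **PMD(+ext)** use $G_t(s,a)=r(s,a)+\gamma\,\mathbb E_{s'}\langle\mu_t(s'),Q_t(s')\rangle$. The policy $\mu_t$ is greedy in the first case and comes from a further PMD step in the second. Our results allow any $\mu_t$.

Their adaptive rule, in its state-wise form, is

$$\eta_t(s)=\frac{\log(1/\pi_t(a|s))}{\gamma^{2(t+1)}\epsilon_0}\ \text{ with $a$ greedy for }Q_t(s),\qquad \omega_t(s)=\frac{\eta_{t-1}(s)}{\eta_t(s)}.\tag{2}$$

**Standing assumptions.** We take $0<\beta\le(1-\gamma)/20$. The initial logits lie in $[-1,1]$ and sum to zero in each state. Constants written $C$, or hidden in asymptotic notation, depend only on $A$, $\gamma$ and $\beta$.

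## 4 Limits of Functional Acceleration for Approximate PMD

**A longer inner loop can cost more evaluations.** In our first example, neither the MDP nor the initial policy depends on $k$.

**Proposition 4.1 (Slowdown with three states).** *Let $A\ge3$. There are a three-state MDP and a constant $C$ with the following property. Run PMD or PMD(+mom) from the uniform policy with $k\ge C$, using either*

*(a) any rule with $\eta_t(s)\ge C\log k$ and $\omega_t(s)\in[0,1]$, or*

*(b) the rule (2) with $\epsilon_0\le1/(C\log k)$.*

*Then $\|V^*-V_t\|_\infty\ge\gamma/2$ for all $t\le k^{A-2}/C$.*

(Proof in Appendix B.5.)

PI solves this MDP in two iterations.

**What can be guaranteed.** The next result bounds the slowdown on every MDP.

**Theorem 4.2 (Convergence of approximate PMD).** *Let $A\ge2$, $\delta\in(0,1]$ and $\Gamma=(AHN/\beta)(170H/\delta)^A$. Run PMD with $\eta_t(s)\ge8A\delta^{-1}\log(8+2k(t+1))$ for $t<T$. For every integer $n\ge0$,*

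$$\|V^*-V_T\|_\infty\le\gamma^n\|V^*-V_0\|_\infty+H\delta\qquad\text{if}\quad T\ge\begin{cases}\Gamma^n,&A=2,\\(\Gamma k)^{(A-1)^n},&A\ge3.\end{cases}$$

(Proof in Appendix B.2.)

**The guarantee is tight.** Call a rule *$\eta$-admissible* if

- $\eta_t(s)\ge\eta\gamma^{-t}$ and $\omega_t(s)\in[0,1]$, and
- $1/\eta_t(s)$ and $\omega_t(s)$ are continuous functions of $\theta_0,\dots,\theta_t$.

Prescribed geometric schedules with ratio at least $1/\gamma$ are examples. Another example, with $\eta=1/\epsilon_0$, is the rule (2) with its numerator enlarged to $\max_{j\le t}\max_a\log(1/\pi_j(a|s))$. This rule still meets the step-size condition of Chelu and Precup's $\gamma^2$ theorem.

**Theorem 4.3 (Worst-case rate).** *Let $A\ge3$ and $\chi=\log(1/\gamma)/\log(A-1)$. There is a constant $C$ such that the following holds whenever*

$$T\ge C,\qquad N\ge C\log\log T,\qquad(\log T)^C\le kN\le T,$$

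*and the rule is $(\log T)^C$-admissible. Put $R=\log(kN)/\log T$.*

*(i) On every MDP with $N$ states, PMD satisfies $\|V^*-V_T\|_\infty\le CR^\chi$.*

*(ii) For PMD and for PMD(+mom), there are an MDP with $N$ states and initial logits with $\|\theta_0\|_\infty\le1/\log T$ such that $\min_{t\le T}\|V^*-V_t\|_\infty\ge R^\chi/C$.*

*(iii) For PMD(+loo) and PMD(+ext), statement (ii) holds with $R^{2\chi}$ in place of $R^\chi$.*

(Proof in Appendices B.2 and B.6.)

When $k=1$, the KL term contributes no gradient, and PMD is softmax policy gradient with step size $(1-\gamma)\beta$. Its worst-case error over bounded initial logits is therefore $\Theta((\log N/\log T)^\chi)$ for $(\log T)^C\le N\le T$.

## 5 Policy Dynamics Behind the Rate

This section is an informal guide to the proofs.

### 5.1 Why is a mistake slower to undo than to make?

Fix a state with logits $z_a$, and put $y_a=e^{-z_a}$ and $Z=\sum_a1/y_a$. A gradient step changes $y_a$ in proportion to minus the advantage of $a$, divided by $Z$. The product of the $y_a$ stays equal to one.

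Suppose that action $0$ looks bad and the other actions are tied. Then $Z\approx y_0^{1/(A-1)}$, so raising $y_0$ to a level $Y$ takes $m\approx Y^{A/(A-1)}$ steps.

Now let action $0$ become the best action, and let the tie break in favor of action $1$. Before $y_0$ has fallen by half, the coordinates $y_2,\dots,y_{A-1}$ have risen to order $Y$. Then $Z\approx Y^{A-1}$, and the recovery takes $Y^A\approx m^{A-1}$ steps. One inner loop on a misleading critic already gives $m=k$.

### 5.2 Why does acceleration not help?

The recovery is slow as long as the action values satisfy one linear inequality. In our MDP this inequality holds for all downstream values, including extrapolated ones. Momentum therefore cannot avoid it. Lookahead sees past one stalled state, and inserting a state without choices blocks it.

Repeating the mechanism along $n$ states gives a delay of $(kN)^{\Theta((A-1)^n)}$ and an error of order $\gamma^n$. The difficulty is that ties are unstable, and they are perturbed by downstream states. We bound the total perturbation and choose the initial logits by a fixed-point argument, so that each tie lasts long enough.

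## 6 Closing

In the regime studied here, the worst-case rate of approximate PMD is set by the softmax inner loop. It is logarithmic in $T$, deteriorates with $k$, and is not improved by functional momentum. Extending the $\gamma^2$ guarantee to parametric policies thus requires leaving this regime, for instance by preconditioning the inner steps, or restricting the class of MDPs.

## Appendix A: Notation

An *iteration* is an outer iteration, and a *step* is an inner gradient step. The following symbols refer to one state and one step. A prime denotes the value after that step.

| Symbol | Meaning |
|---|---|
| $z$, $\bar z$ | current logits, and logits at the start of the iteration |
| $p$ | the softmax of $z$ |
| $y_a$, $Z$ | $e^{-z_a}$ and $\sum_ae^{z_a}$, so that $p_a=1/(y_aZ)$ |
| $h$, $\lambda$ | $\beta d_t(s)$ and $1/\eta_t(s)$ |
| $\operatorname{sp}(q)$ | $\max_aq_a-\min_aq_a$ |

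## Appendix B: Proofs and Derivations

### B.1 One inner step

Differentiating (1) gives

$$z_a'=z_a+hp_aD_a,\qquad D_a=q_a-\langle p,q\rangle,\qquad q=G_t(s)-\lambda(z-\bar z).\tag{3}$$

We call $\lambda(z-\bar z)$ the *proximal term*. Since $\sum_ap_aD_a=0$, we always have $\prod_ay_a=1$.

**Lemma B.1 (Reciprocal coordinates).** *Suppose that $h\operatorname{sp}(q)\le1/4$ at every step considered, and let $Y=\max_ay_a$.*

*(a) $0\le y_a'-y_a+hD_a/Z\le h^2D_a^2/Z$.*

*(b) $Y^{1/(A-1)}\le Z\le AY^{A-1}$.*

*(c) After the first $m$ steps, $Y^{A/(A-1)}\le8+2m$ and $\|z\|_\infty\le A\log(8+2m)$.*

*Proof.* For (a), apply $1-x\le e^{-x}\le1-x+x^2$ with $x=hp_aD_a$, and use $y_ap_a=1/Z$.

For (b), the $A-1$ reciprocals other than $1/Y$ have product $Y$, which gives the lower bound. The upper bound follows from $1/y_a=\prod_{b\ne a}y_b$.

For (c), put $X=Y^{A/(A-1)}\ge1$. Initially $X\le e^2<8$. By (a) and (b), $Y'\le Y+1/(2Z)\le Y(1+1/(2X))$. Hence $X'\le X(1+1/(2X))^2\le X+2$. Finally, $\|z\|_\infty\le(A-1)\log Y$. ∎

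After $m$ steps, the proximal term thus has span at most $4A\lambda\log(8+2m)$. Whenever we use the lemma, $\lambda$ is small enough that this bound gives $h\operatorname{sp}(q)\le1/4$ at the next step. The hypothesis then holds by induction.

### B.2 Proofs of the upper bounds

*Proof of Theorem 4.2.* By the preceding induction, the proximal term has span at most $\delta/2$, and $\operatorname{sp}(q)\le2H$.

**Values increase.** Fix a state and let $\phi(p)=\langle Q_t(s),p\rangle-\lambda\,\mathrm{KL}(p\|\pi_t(s))$. Put $\Delta=z'-z$, so that $\|\Delta\|_\infty\le1/4$ and $\sum_a\Delta_a=0$. Then

$$\phi(p')-\phi(p)=\langle q,p'-p\rangle-\lambda\,\mathrm{KL}(p'\|p),$$

$$\langle q,p'-p\rangle=\frac{\sum_a\Delta_a(e^{\Delta_a}-1)}{h\sum_ap_ae^{\Delta_a}}\ge\frac{\|\Delta\|_2^2}{h\sqrt e}.$$

Also $\mathrm{KL}(p'\|p)=\int_0^1x\operatorname{Var}_{\operatorname{softmax}(z+x\Delta)}(\Delta)\,dx\le\|\Delta\|_\infty^2/2$. Since $\lambda h\le1$, no step decreases $\phi$. Hence $\langle Q_t(s),\pi_{t+1}(s)\rangle\ge V_t(s)$ for all $s$. By policy improvement, every inner iterate $p$ of iteration $t$ satisfies

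$$V_t(s)\le\phi(p)\le\langle Q_t(s),\pi_{t+1}(s)\rangle\le V_{t+1}(s).\tag{4}$$

**The cost of one backup.** Let $1\le t<t'\le T$, and suppose that $V_{t'}(s)<(\mathcal TV_t)(s)-\delta$ for some $s$. Let $a$ be greedy for $Q_t(s)$. At each step of an iteration $j\in[t,t')$, (4) and $Q_j\ge Q_t$ give

$$D_a=Q_j(s,a)-\lambda\log\frac{p_a}{\pi_j(a|s)}-\phi(p)\ge\delta/2.$$

By Lemma B.1(a), each such step lowers $y_a$ by at least $h\delta/(4Z)$. Let $Y$ be the largest coordinate of $y$ at the start of iteration $t$. Since $y_a$ stays positive, the sum of $h/Z$ over these steps is at most $4Y/\delta$.

No coordinate rises by more than $4Hh/Z$ in one step. All coordinates therefore stay below $17HY/\delta$, so $Z\le A(17HY/\delta)^{A-1}$. Using $h\ge\beta/(HN)$ and $Y^A\le(10kt)^{A-1}$, we obtain

$$k(t'-t)\le\frac{AHN}{\beta}\Big(\frac{17HY}{\delta}\Big)^A\le\frac\Gamma{10}(kt)^{A-1}.$$

**Recursion.** Put $t_0=1$ and $t_{j+1}=\lfloor\Gamma k^{A-2}t_j^{A-1}\rfloor$. The last inequality fails for $(t,t')=(t_j,t_{j+1})$. Hence $V_{t_{j+1}}\ge\mathcal TV_{t_j}-\delta$, and the claimed bound holds for $T\ge t_n$.

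If $A=2$, then $t_n\le\Gamma^n$. If $A\ge3$, then $\Gamma kt_{j+1}\le(\Gamma kt_j)^{A-1}$, so $t_n\le(\Gamma k)^{(A-1)^n}$. ∎

*Proof of Theorem 4.3(i).* Take $\delta=(\log T)^{-\chi}$. For large $C$, the step-size condition of Theorem 4.2 holds, and $\log(\Gamma k)=O(\log(kN))$ because $kN\ge\log T$. If $T<\Gamma k$, the trivial bound $H$ suffices. Otherwise apply Theorem 4.2 with $n=\lfloor\log_{A-1}(\log T/\log(\Gamma k))\rfloor$. ∎

### B.3 Helpful lemmas for the lower bounds

From now on $A\ge3$, and the actions are $0,\dots,A-1$. In this subsection we assume that $h\le1/20$ and $\operatorname{sp}(q)\le4$, and that actions $2,\dots,A-1$ have equal logits and equal entries of $q$. Put

$$u=z_1-z_2,\qquad W=y_0^{A/(A-1)}.$$

Lemma B.1(b) gives $p_0\le1/W$. Expanding (3) gives

$$u'=(1+\nu)u+\kappa(q_1-q_2),\tag{5}$$

$$\nu=hp_0\,\frac{p_1-p_2}{u}\,(q_1-q_0),\qquad\kappa=hp_2\big(p_0+(A-1)p_1\big).$$

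The quotient $(p_1-p_2)/u$ lies in $[0,1]$, and is defined by continuity at $u=0$. Thus $|\nu|\le1$ and $|\nu u|\le p_0$, and $\nu\ge0$ whenever $q_0\le q_1$. Moreover $0\le\kappa\le1$, and $\kappa\ge hp_2$ whenever $u\ge0$.

**Lemma B.2 (Fast suppression).** *Suppose that $z_0\le0$, and that $q_0\le q_a-\sigma/3$ for all $a\ge1$, where $\sigma>0$. Then the step lowers $z_0$ by at least $hp_0\sigma/5$. If also $|u|\le1$, it raises $W$ by at least $h\sigma/(15A)$.*

*Proof.* Since $Z\ge A$, we have $p_0\le1/3$, and so $D_0\le-\sigma/5$. This proves the first claim.

The logits $z_1,\dots,z_{A-1}$ have mean $-z_0/(A-1)$. If $|u|\le1$, it follows that $Z\le3Ay_0^{1/(A-1)}$. By convexity and Lemma B.1(a), $W'-W\ge y_0^{1/(A-1)}h\sigma/(5Z)\ge h\sigma/(15A)$. ∎

**Lemma B.3 (Slow recovery).** *Let $0<c\le1$. Start from a point with $u\ge0$ and $W=W_*\ge64/c$. Suppose that each subsequent step satisfies*

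$$|q_1-q_2|\le4c,\qquad(q_1-q_2)-c(q_0-q_1)\ge7c^2.\tag{6}$$

*Then $p_0\le8/W_*\le c$ throughout the next $c^{A-2}W_*^{A-1}/4^{A+1}$ steps.*

*Proof.* Let $Y\ge16$ be the starting value of $y_0$, and put

$$B=y_2-y_1+c(y_0-y_1).$$

At the start, $y_1\le y_2$ and $y_1\le1$, so $B\ge c(Y-1)$.

While $y_0\ge Y/4$, we have $p_0\le8/W_*\le c$, and hence $|D_1|\le4p_0+4c\le8c$. Lemma B.1(a) and (6) then give

$$B'-B\ge\frac hZ\Big[(q_1-q_2)-c(q_0-q_1)-(1+c)hD_1^2\Big]\ge0.$$

So until $y_0$ first falls below $Y/4$, every iterate with $y_0\le Y/2$ has $y_2\ge B-cy_0\ge cY/4$. At such an iterate,

$$Z\ge1/y_1=y_0y_2^{A-2}\ge c^{A-2}(Y/4)^{A-1}.$$

A step lowers $y_0$ by at most $1/Z\le1$. Falling below $Y/4$ therefore takes at least $(Y/4-1)c^{A-2}(Y/4)^{A-1}$ steps. Since $Y^A=W_*^{A-1}$, this exceeds the stated number. ∎

### B.4 The hard MDP

The parameters are integers $n,M\ge1$ and couplings $c_1,\dots,c_n\in[0,\bar c]$, where $\bar c\le10^{-3}$. Put $c_0=0$ and

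$$\sigma_i=\frac{4^{i-n}}{20},\qquad b_i=\frac1A+\sum_{j=1}^i\sigma_j\le\frac25.$$

There is one absorbing state with reward zero. There are $M$ *sources*. At a source, action $0$ pays $1$, the other actions pay $0$, and every action leads to the absorbing state. A move to "$s_0$" means a move to a uniformly random source.

There are also *chain states* $s_1,\dots,s_n$, with the actions below. All remaining probability goes to the absorbing state.

| Action at $s_i$ | Reward | Transition |
|---|---|---|
| $0$ | $0$ | to $s_{i-1}$ with probability $1$ |
| $1$ | $\gamma^ib_i$ | to $s_{i-1}$ with probability $c_i$ |
| $2,\dots,A-1$ | $\gamma^i(b_i+c_ib_{i-1})$ | to $s_{i-2}$ with probability $\gamma c_ic_{i-1}$ |

Any further states are *feeders*. At a feeder, every action pays zero and leads to $s_i$, with $i$ uniform in $\{0,\dots,n\}$.

At $s_i$ we divide values, $q$ and $\lambda$ by $\gamma^i$, and multiply $h$ by $\gamma^i$. This leaves (3) unchanged. Let $x_i(t)\in[0,1]$ be the rescaled value of $s_i$ under $\pi_t$, where $x_0$ is the average over the sources. The optimal rescaled value is $1$.

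Put $w_0=1/A$, $w_i=b_i+c_ix_{i-1}$ and $e_i=x_i-w_i$. The rescaled values of actions $0$, $1$ and $2$ at $s_i$ are

$$w_i+g_i,\qquad w_i,\qquad w_i-c_ie_{i-1},\qquad\text{where }g_i=x_{i-1}-w_i.$$

It follows that

$$|g_i-(e_{i-1}-\sigma_i)|\le\bar c,\qquad e_i=\pi_t(0|s_i)\,g_i-(A-2)\,\pi_t(2|s_i)\,c_ie_{i-1}.\tag{7}$$

For a sequence $f$, write $\tilde f(t)=f(t)+\omega_t(f(t)-f(t-1))$. Here $f(-1)=f(0)$, and $\omega_t$ is the weight at the state under discussion. Plain PMD is the case $\omega_t=0$.

Apart from the proximal term, $q_0-q_1=\tilde g_i$ and $q_1-q_2=c_i\tilde e_{i-1}$. For $\omega_t\in[0,1]$, the critic has span at most $3$, and

$$|\tilde e_{i-1}|\le3,\qquad\tilde e_{i-1}-\tilde g_i\ge\sigma_i-3\bar c.\tag{8}$$

Actions $2,\dots,A-1$ will start with equal logits, and by symmetry their logits remain equal.

### B.5 Proof of Proposition 4.1

Take $n=M=1$ and $c=c_1=\bar c=10^{-3}$, with no feeders. Then $\sigma_1=1/20$, and $h\ge\beta\gamma/(3H)$ at $s_1$.

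**(a)** By Lemma B.1(c), for large $C$ the proximal term at $s_1$ has span at most $c^2$ in all iterations $t\le k^{A-2}$.

In iteration $0$ we have $e_0=0$. So $u$ stays zero and Lemma B.2 applies, giving $W=\Omega(k)$ at the end of that iteration.

In later iterations, (8) implies (6). By Lemma B.3, $p_0\le c$ for $\Omega(k^{A-1})$ steps, which is $\Omega(k^{A-2})$ iterations. During this time $x_1\le2/5+2c<1/2$, and $x_1(0)<1/2$ as well. The error at $s_1$ is therefore at least $\gamma/2$.

**(b)** Part (a) used its assumptions only at $s_1$, so it suffices to verify them there. In iteration $0$, the rule gives $\eta_0(s)\ge1/\epsilon_0$ at every state.

First consider the source. During iteration $0$, $q_0-q_1\ge1/2$, so $p_0$ increases. While $p_0\le0.9$, each step raises $z_0$ by $\Omega(1)$. Hence $x_0(1)\ge0.9$ for large $k$. In later iterations, the gap $\zeta=z_0-z_1$ obeys

$$\zeta'-\bar\zeta=(1-\alpha\lambda)(\zeta-\bar\zeta)+\alpha,\qquad\alpha=\tfrac A{A-1}hp_0(1-p_0).$$

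If $\zeta\ge\bar\zeta$, then $1-p_0\le\log(1/x_0(t))$, so $\alpha\lambda\le2h\epsilon_0\le1$ and $\zeta'\ge\bar\zeta$. Thus $x_0(t)$ is nondecreasing. In particular, action $0$ is greedy at $s_1$ for all $t\ge1$.

Now put $J_t=\log(1/\pi_t(0|s_1))$. Let $t\ge1$ be in the claimed range, and suppose that the assumptions of (a) hold at $s_1$ before iteration $t$. Then $J_t\ge\log k-O(1)$, so $\eta_t(s_1)\ge1/\epsilon_0$. Also $\omega_1=\gamma^2(\log A)/J_1\le1$.

For $t\ge2$, we have $q_1\ge q_2$ in iterations $1,\dots,t-1$, since $\tilde e_0\ge1/2$ there. Hence $u\ge0$ by (5), so $\log(1/p_0)=z_1-z_0+O(1)$. Moreover, each of these steps lowers $z_1-z_0$ by at most $8hp_0=O(1/k)$. It follows that $J_{t-1}\le J_t+O(1)$, and $\omega_t=\gamma^2J_{t-1}/J_t\le1$ for large $k$. ∎

### B.6 Proof of Theorem 4.3(ii) and (iii)

#### Parameters

The number of chain states will satisfy $n\le2\log_2\log T$, and at least half of all states will be feeders. Each chain state then has visitation weight at least $(1-\gamma)\gamma/(2n+2)$. Each source has weight at least $1/M$ times this, and at most $1/M$.

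We can therefore fix $L=\lceil(\log T)^{C_1}\rceil$, with $C_1\ge2$ depending only on $A,\gamma,\beta$, such that for large $T$:

- $n$, $1/\sigma_1$ and $\gamma^{-n}$ are at most $L$;
- $h\ge1/L$ at chain states, and $h\ge1/(LM)$ at sources;
- $A\log(8+2kT)\le L/4$ and $\gamma^L\le T^{-3}$.

We take $T$ large enough that $L$ exceeds every fixed constant below. Set

$$\varepsilon=L^{-10},\qquad\bar c=\varepsilon^3,\qquad\Lambda=L^{33A}.$$

Choose $C$ so that $(\log T)^C\ge(2\Lambda)^{12}$. Define

$$T_1=\lceil(kN)^{1/4}\rceil,\qquad T_i=\lfloor T_{i-1}^{A-1}/\Lambda\rfloor,$$

and let $n\ge2$ be the first index with $T_n>T$. The sequence is increasing, with $T_1/(2\Lambda)\ge(kN)^{1/6}$ and $T_i/(2\Lambda)\ge(T_{i-1}/(2\Lambda))^{A-1}$. Since $T_{n-1}\le T$,

$$(A-1)^{n-2}\le6/R.\tag{9}$$

This gives the promised bound on $n$.

Put $c_i=\bar c/k$ for $i\ge2$. The first delay is produced in one of two ways.

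- **Case I: $N\le k^2$.** Take $M=1$ and $c_1=\bar c$. Here $k\ge(kN)^{1/3}\ge\Lambda T_1$.
- **Case II: $N>k^2$.** Take $M=\lceil10kT_1/\sigma_1\rceil$ and $c_1=0$. Here $N/k\ge(kN)^{1/3}$, so $M\le N/4$.

In both cases we add feeders to reach $N$ states, and they make up at least half of them.

All initial logits are zero, except at $s_2,\dots,s_n$. At each such $s_i$ we start with $z_0=0$ and $u=v_i\in[-1/L,1/L]$, which determines the other logits. The numbers $v_i$ are chosen in Step 3.

#### Basic estimates

By Lemma B.1, $\|z\|_\infty\le L/4$ throughout the run. Since $\eta_t(s)\ge L^{52}\gamma^{-t}$, the rescaled proximal term has span at most $\varepsilon^5\gamma^t$.

Define approximations to the $e_i$ by

$$f_0=e_0,\qquad f_i(t)=\pi_t(0|s_i)\,(f_{i-1}(t)-\sigma_i).$$

By (7), $|e_i-f_i|\le2i\bar c$. Hence, at every step at $s_i$,

$$|q_0-q_a-(\tilde f_{i-1}-\sigma_i)|\le\varepsilon^2\quad(a\ge1),\qquad|q_1-q_2|\le\varepsilon^2/2.\tag{10}$$

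Suppose that $i\ge2$ and $t\ge L$, or that $i=1$ in Case I. Then the proximal term has span at most $\varepsilon^2c_i$. Together with (8), this shows that in these iterations

$$|q_1-q_2-c_i\tilde e_{i-1}|\le\varepsilon^2c_i,\quad\text{and (6) holds with }c=c_i.\tag{11}$$

We use three hitting times. Each is set to $T+1$ if its event does not occur by time $T$.

- $\tau_i$ is the first $t$ with $f_i(t)\ge\varepsilon$.
- $\tau_i^-$ is the first $t$ with $f_{i-1}(t)\ge\sigma_i/10$.
- $\tau_i^+$ is the first $t$ with $f_{i-1}(t)\ge\sigma_i+2\varepsilon$.

They satisfy $1\le\tau_{i-1}\le\tau_i^-\le\min(\tau_i,\tau_i^+)$. Our goal is to prove $\tau_n=T+1$.

#### Step 1: The sources

At a source, actions $1,\dots,A-1$ stay tied, and $q_0-q_1\in[1/2,2]$. So $p_0$ increases, by at most $1/M$ per step. Thus $f_0$ is nondecreasing, and $0\le f_0(t)\le kt/M$.

While $p_0\le1-1/(10n)$, each step raises $z_0$ by at least $1/(20AL^2M)$. Every source therefore has $p_0\ge1-1/(10n)$ after $L^4M$ steps. This takes one iteration in Case I, and at most $L^6T_1$ iterations in Case II.

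In Case I we conclude that $\tau_0=\tau_1^-=\tau_1^+=1$. In Case II, the choice of $M$ gives $\tau_1^-\ge T_1$.

Since $f_0\ge0$, we have $f_{i-1}\ge-\sum_{j<i}\sigma_j\ge-\sigma_i/3$. For $t<\tau_i^-$, it follows that $\tilde f_{i-1}\le\sigma_i/5+\sigma_i/3$. By (10),

$$q_0\le q_a-\sigma_i/3\quad(a\ge1)\qquad\text{at }s_i\text{ in all iterations }t<\tau_i^-.\tag{12}$$

Lemma B.2 applies throughout these iterations, so $W$ increases during them.

#### Step 2: A switch is permanent

Suppose that a step at $s_i$ has $p_0\ge\varepsilon$, and $q_0-q_a\ge\varepsilon/2$ for all $a\ge1$. By (10), $D_a\le0$ for all $a\ge1$. Hence

$$p_0'\ge p_0,\qquad z_0'-z_0\ge hp_0(1-p_0)\varepsilon/2.\tag{13}$$

We claim that $f_i(t)\ge f_i(t-1)$ for all $t\ge\tau_i$. This holds for $i=0$. Assume it for $i-1$. At time $\tau_i\ge\tau_{i-1}$, both $\pi_t(0|s_i)$ and $f_{i-1}-\sigma_i$ are at least $\varepsilon$. From then on, $\tilde f_{i-1}\ge f_{i-1}\ge\sigma_i+\varepsilon$, so (13) applies at every step. Both factors of $f_i$ are therefore nondecreasing. The case $t=\tau_i$ follows from the definition of $\tau_i$, which proves the claim.

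By (13) and the bound on the logits, $\pi_t(0|s_i)\ge1-1/(10n)$ once $20L^3/\varepsilon^2\le T_1$ iterations have passed since $\tau_i$. When this bound holds at the sources and at $s_1,\dots,s_{i-1}$, we have

$$f_{i-1}-\sigma_i\ge1-\tfrac1A-\tfrac1{10}-\tfrac1{15}\ge\tfrac12.$$

Since $\tau_j\le\tau_i^-$ for all $j<i$, we obtain

$$\tau_i^+-\tau_i^-\le L^6T_1.\tag{14}$$

#### Step 3: The initial logits

For $2\le i\le n$, let $F_i(v)$ be the value of $u$ at $s_i$ at time $T_{i-1}$. By admissibility, $F$ is continuous. Consider the map

$$v\mapsto\Big(v_i-F_i(v)+\tfrac1{2L}\Big)_{i=2}^n,$$

with each coordinate clipped to $[-1/L,1/L]$. By Brouwer's theorem it has a fixed point, which we take as $v$. For each $i$, one of the following holds:

$$F_i=\tfrac1{2L};\qquad v_i=\tfrac1L\text{ and }F_i\le\tfrac1{2L};\qquad v_i=-\tfrac1L\text{ and }F_i\ge\tfrac1{2L}.\tag{15}$$

For this single run, we prove by induction on $i=1,\dots,n$ that

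$$\tau_i\ge\min(T_i,T+1),\qquad\sum_{t<\tau_i}|e_i(t)|\le L^{26}.\tag{16}$$

Steps 4–6 prove (16) for $i$. When $i\ge2$, they assume it for $i-1$.

#### Step 4: The tie lasts long enough

Let $i\ge2$, and consider the iterations $t<\tau_{i-1}$. By (5),

$$u'=(1+\nu-\kappa\lambda)u+\kappa\lambda\bar u+\kappa c_i\tilde e_{i-1},$$

where $\bar u=\bar z_1-\bar z_2$. Here $\kappa\lambda\le1$, and $\nu\ge0$ by (12). So if $u$ and $\bar u$ are both at least some $x>0$, then $u'\ge x-c_i|\tilde e_{i-1}|$. The symmetric statement holds for negative values. By the induction hypothesis, the sum of $c_i|\tilde e_{i-1}|$ over all these steps is at most $3kc_iL^{26}=3L^{-4}$.

Consequently, if $|u|\ge1/(2L)$ at the start of an iteration, then up to time $\tau_{i-1}$ the sign of $u$ is preserved and $|u|$ loses at most $1/(4L)$. The same conclusion holds from any step of an iteration $t\ge L$. To see this, treat the proximal term as an additive error in (5), whose total is at most $kT\varepsilon^5T^{-3}\le\varepsilon^5$.

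Since $T_{i-1}\le\tau_{i-1}$, this excludes the last two alternatives in (15). Thus $u=1/(2L)$ at time $T_{i-1}$. The same observation shows that $|u|\le1/L$ at every step of the iterations $L\le t<T_{i-1}$, and that $u>0$ from time $T_{i-1}$ to time $\tau_{i-1}$. Lemma B.2 gives

$$W\ge\frac{k(T_{i-1}-L)}{15AL^2}\ge\frac{kT_{i-1}}{L^3}\qquad\text{at time }T_{i-1}.\tag{17}$$

For $i=1$ the tie is exact. In Case I, $u=0$ throughout iteration $0$, so $W\ge k/L^3$ at time $1$. In Case II, $u=0$ at all times, so $W\ge kT_1/L^3$ at time $T_1$.

#### Step 5: The delay

For $i\ge2$, apply Lemma B.3 from time $T_{i-1}$. Its hypotheses follow from (11) and Step 4. It gives $p_0\le c_i<\varepsilon$ until the run ends, or for at least

$$\frac{(\varepsilon^3/k)^{A-2}(kT_{i-1}/L^3)^{A-1}}{4^{A+1}}\ge\frac{kT_{i-1}^{A-1}}\Lambda\ge kT_i$$

steps. Since also $\tau_i\ge\tau_{i-1}\ge T_{i-1}$, the first part of (16) follows.

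For $i=1$ in Case I, the same lemma, applied from time $1$, gives $k^{A-1}/\Lambda\ge kT_1$ steps. In Case II, we already know that $\tau_1\ge\tau_1^-\ge T_1$.

#### Step 6: The perturbation passed to the next state

Let $P$ be the sum of $p_0$ at $s_i$ over all steps of the iterations $t<\tau_i-1$. We split it into three ranges.

*Before $\tau_i^-$.* By Lemma B.2, each step lowers $z_0$ by at least $p_0/(5L^2)$. These steps contribute at most $5L^3$.

*From $\tau_i^-$ to $\tau_i^+$.* This range is empty for $i=1$ in Case I. Otherwise it starts with $W\ge kT_1/L^3$, by Step 4 and (12). Convexity and Lemma B.1(a,b) give $W'\ge W-2h\max(D_0,0)$. By (10) and Step 2,

$$\max(D_0,0)\le3\varepsilon+f_{i-1}(t)-f_{i-1}(t-1).$$

The differences telescope. By (14), the total loss in $W$ is at most $k(\varepsilon L^6T_1+1)\le kT_1/(2L^3)$. Hence $p_0\le2L^3/(kT_1)$ throughout, and these steps contribute at most $2L^9$.

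*From $\tau_i^+$ on.* Here $q_0-q_a\ge\varepsilon$ for all $a\ge1$. If $p_0>1/2$ at some step of iteration $t$, then (13) gives $f_i(t+1)\ge\varepsilon$, which is impossible for $t<\tau_i-1$. So each step raises $z_0$ by at least $\varepsilon p_0/(2L)$. These steps contribute at most $2L^{12}$.

Altogether $P\le L^{13}$. The first step of iteration $t$ uses the policy $\pi_t$, so $P$ bounds the sum of $|\pi_t(0|s_i)g_i(t)|$ over $t<\tau_i-1$.

It remains to bound the second term of $e_i$ in (7). It vanishes if $c_i=0$, so assume $c_i>0$. The iterations $t<\tau_{i-1}$ contribute at most $1$, by the induction hypothesis if $i\ge2$, and because $e_0(0)=0$ if $i=1$.

For $t\ge\tau_{i-1}$, Step 2 and (11) give $q_1-q_2\ge c_i\varepsilon/2$. By Step 4 and (5), $u$ stays nonnegative, so $\kappa\ge p_2/L$. Summing (5) over the steps of the iterations $\tau_{i-1}\le t<\tau_i-1$ gives

$$\frac{\varepsilon}{2L}\sum c_ip_2\le\sum\kappa(q_1-q_2)\le L+P.$$

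These iterations therefore contribute at most $4AL^{24}\le L^{25}$.

The remaining term $|e_i(\tau_i-1)|$ is at most $1$. Hence $\sum_{t<\tau_i}|e_i(t)|\le L^{13}+L^{25}+2\le L^{26}$, which completes the induction.

#### Conclusion

Since $T_n>T$, (16) gives $f_n(t)<\varepsilon$ for all $t\le T$. So $x_n=w_n+e_n\le2/5+\bar c+2\varepsilon\le1/2$. By (9),

$$V^*(s_n)-V_t(s_n)\ge\frac{\gamma^n}2\ge\frac{\gamma^2}2\Big(\frac R6\Big)^\chi\qquad(t\le T).$$

The initial logits have magnitude at most $1/L\le1/\log T$. This proves (ii).

For (iii), add one relay state in front of each of $s_0,\dots,s_{n-1}$. At a relay, every action pays zero and leads to the corresponding $s_j$. Route the chain transitions through the relays, and replace $\gamma$ by $\gamma^2$ in the table and in the rescaling of Appendix B.4.

Every successor of a source or chain state now has action-independent $Q$-values. At sources and chain states, the lookahead critic therefore equals $Q_t$, whatever $\mu_t$ is. The rescaled dynamics are those analyzed above, with $\omega_t=0$ and with $C_1$ enlarged to absorb $\gamma^{-2n}$. The error at $s_n$ is at least $\gamma^{2n}/2\ge(\gamma^4/2)(R/6)^{2\chi}$. ∎
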